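# Under limited liability, high model ambiguity can select the most volatile asset instead of 1/N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pflug, Pichler and Wozabal (2012) showed that robust portfolios approach the $1/N$ rule as a Kantorovich ball of models grows. In their worst cases, assets lose more than their price. We ask what high ambiguity selects when such models are excluded. For spectral risk measures the problem then degenerates at a finite radius, and we study the optimal portfolios as this radius is approached.

For a metric of order $p>1$ and a nondegenerate lognormal prior, the answer depends on an index $\nu\in[0,\infty]$ of the risk measure. If the index exists, then outside of borderline cases the limit is the uniform portfolio on an explicit subset of the assets. For independent assets, these are the ones whose log-return variance is at least $1/(1+\nu)$ times the largest. The Conditional Value-at-Risk (CVaR) retains all $N$ assets. Once the expected loss receives any positive weight, all wealth goes to the most volatile asset, provided it is unique. We characterize the spectral risk measures that retain $1/N$ for every such prior. We also solve the mean–CVaR problem in closed form on an explicit range of radii, and show that for $p=1$ the $1/N$ rule survives for both CVaR and mean–CVaR.

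*JEL classification:* C44, D81, G11

*Keywords:* Model uncertainty, Limited liability, Naive diversification, Spectral risk measures

## 1. Introduction

Equal weights are a difficult benchmark for optimized portfolios (DeMiguel et al., 2009), and model ambiguity is a standard explanation. Pflug et al. (2012) consider an investor who minimizes her worst case risk over a Kantorovich ball around a prior. For a large class of risk measures, they prove that her portfolio tends to the $1/N$ rule as the radius grows. The worst case models in their proof add losses proportional to the radius. For large radii, the assets in these models therefore lose more than 100%, which shares and bonds cannot do.

We remove these models from the ball and change nothing else. There is then a finite *ruin radius*, beyond which all long-only portfolios are equally bad. High ambiguity now means a radius just below this value, and the question is which portfolio is the last to be optimal.

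Our main result, Proposition 3, treats spectral risk measures, metrics of order $p>1$, and a class of priors that contains all nondegenerate multivariate lognormal laws. It compares an index of the risk measure with a tail exponent of each asset. When the index exists and no borderline case occurs, the assets with sufficiently heavy upper tails receive equal weights and the others are dropped. For lognormal priors with a unique most volatile asset, the two extreme cases are as follows. A CVaR investor ends up with $1/N$. An investor who puts any positive weight on the mean ends up holding only the most volatile asset, whatever the expected returns and correlations.

We do not offer this as investment advice. Radii close to ruin are as extreme as radii tending to infinity. The point is that the limiting argument for $1/N$ can be reversed by excluding impossible models. In the example of Section 4, the movement away from $1/N$ is already under way at 12% of the ruin radius.

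We first review related work. Without restrictions on the support, the worst case formula behind the $1/N$ result was extended by Wozabal (2014) and Wu et al. (2022). The convergence itself was extended to markets with unambiguous assets by Paç and Pınar (2018), to drift uncertainty by Sass and Westphal (2022), and to expected utility by Carassus and Wiesel (2023). The last authors note that their utility functions have to be defined for negative wealth. Li (2023) keeps prices positive by measuring distances between log-returns, which changes the metric.

Two results on restricted supports are closest to ours. Mohajerin Esfahani and Kuhn (2018, Proposition 7.2) study long-only mean–CVaR portfolios under metrics of order one. They state convergence to $1/N$ also when returns are bounded below by $-100\%$. Since all long-only portfolios tie at large radii, that statement has to be read as concerning one selection among the optimizers. Hsieh and Gan (2026, Theorem 3.13) exhibit this tie for expected utility on a box with a common lower bound. Neither result identifies the optimizer before the tie occurs. Our metric agrees with theirs when $p=1$ and the ground norm is $\ell_1$. In that case, Propositions 1 and 2 show that $1/N$ is indeed selected below the ruin radius by a mean–CVaR investor.

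Ambiguity is known to work against diversification in other circumstances. See Pflug and Pohl (2018) and Liu and Liu (2026) for unknown dependence with fixed marginals, Yadav and Mehra (2026) for the $\ell_\infty$ ground norm, and Berger and Eeckhoudt (2021) for a decision theoretic treatment. Our mechanism is different. For $p>1$, the marginal transport cost of wiping out a return increases with its size, so the largest returns of the prior are the last to remain in the worst case model. This resembles the risk shifting of Jensen and Meckling (1976), except that our investor is risk averse and has a linear payoff.

Section 2 states the problem. Section 3 contains the results and proofs, Section 4 works out two examples, and Section 5 concludes.

## 2. Investing under ambiguity with limited liability

Let $N\ge2$, $1\le p<\infty$ and $1/p+1/q=1$. The prior $P$ is the law of a vector $R$ of gross returns with values in $(0,\infty)^N$ and $\mathbb E\|R\|_p^p<\infty$. A portfolio is a vector $w\in\mathbb R^N$ with $\langle w,\mathbb 1\rangle=1$, so short sales are allowed. We write $w^u=\mathbb 1/N$, and $e_i$ for the $i$th unit vector.

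Throughout, $U$ denotes a uniform variable on $[0,1)$. Optimization over random variables means optimization over their joint laws with $R$. We write $\mathbb E(\,\cdot\,;A)$ for the integral over an event $A$.

A loss $L$ is evaluated by a spectral risk measure (Acerbi, 2002),
$$
\mathcal R(L)=\int_0^1 z(t)F_L^{-1}(t)\,dt=\max_U\ \mathbb E(z(U)L). \tag{1}
$$
The spectrum $z\in L^q[0,1)$ is nonnegative, nondecreasing and right-continuous, and it integrates to one. The second equality is the Hardy–Littlewood rearrangement inequality. Put
$$
g(t)=\int_0^t z(t')\,dt',\qquad \alpha=\inf\{t:z(t)>0\}.
$$
Thus $g(t)$ is the weight given to the best fraction $t$ of the outcomes. Two cases are of particular interest:

1. $\mathrm{CVaR}_\alpha$ with $0<\alpha<1$, for which $z=1_{[\alpha,1)}/(1-\alpha)$.
2. The mean–CVaR functional $z_0\mathbb E+(1-z_0)\mathrm{CVaR}_\beta$ with $0<z_0\le1$ and $0<\beta<1$. Here $z=z_0$ on $[0,\beta)$, and $\alpha=0$.

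As in Pflug et al. (2012), $d_p$ is the Kantorovich metric of order $p$ with ground norm $\|\cdot\|_p$. The ambiguity set $\mathcal B^+_\kappa(P)$ consists of the laws $Q$ **on $[0,\infty)^N$** with $d_p(P,Q)\le\kappa$. With $Y^Q\sim Q$, the investor solves
$$
\inf_{\langle w,\mathbb 1\rangle=1}\ \sup_{Q\in\mathcal B_\kappa^+(P)}\mathcal R\big(1-\langle Y^Q,w\rangle\big). \tag{2}
$$
Without the restriction on the support, the supremum equals the nominal risk plus $\kappa\|z\|_{L^q}\|w\|_q$, and the solutions tend to $w^u$ (Pflug et al., 2012; Wozabal, 2014).

By (1), problem (2) amounts to maximizing
$$
G_\kappa(w)=\inf\big\{\mathbb E(z(U)\langle Y,w\rangle):\ Y\ge0,\ \mathbb E\|R-Y\|_p^p\le\kappa^p\big\}, \tag{3}
$$
where the infimum is over both $Y$ and $U$. On $\mathbb R^N$, the function $G_\kappa$ is finite, concave, positively homogeneous and nondecreasing in each coordinate.

Let $M=\|R\|_p$. We will compare (3) with the scalar problem
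$$
H_\kappa=\inf\big\{\mathbb E(z(U)T):\ T\ge0,\ \mathbb E|M-T|^p\le\kappa^p\big\}. \tag{4}
$$
Let $m(t)=F_M^{-1}(1-t)$, and let $U_0$ be a uniform variable with $M=m(U_0)$. The *ruin radius* $\bar\kappa$ is defined by
$$
\bar\kappa^p=\int_\alpha^1m(t)^p\,dt. \tag{5}
$$

## 3. Optimal portfolios near the ruin radius

Statements about the convergence of optimal portfolios refer to every choice of optimizers. The first lemma explains the role of $\bar\kappa$.

**Lemma 1.**

1. *If $\kappa\ge\bar\kappa$, then $G_\kappa(w)\le0$ for all $w$, with equality for all $w\ge0$.*
2. *If $\kappa<\bar\kappa$, then $H_\kappa>0$, and for all $a\in[0,\infty)^N$,*
$$
\min_i a_i\cdot H_\kappa\le G_\kappa(a)\le\|a\|_qH_\kappa. \tag{6}
$$
3. *For $\kappa<\bar\kappa$ close enough to $\bar\kappa$, problem (2) has solutions, and all their weights are positive.*

**Proof.** The vector $Y=R1_{\{U_0<\alpha\}}$ has transport cost $\mathbb E\|R-Y\|_p^p=\bar\kappa^p$ and satisfies $z(U_0)Y=0$. This proves part 1.

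For the left inequality in (6), associate $T=\|Y\|_p$ with a feasible $Y$. For the right one, associate $Y=(T/M)R$ with a feasible $T$.

To see that $H_\kappa>0$, choose $\beta\in(\alpha,1)$ with $c=(\int_\beta^1m^p)^{1/p}-\kappa>0$. Choose $x$ with $\mathbb E(M^p;M>x)\le c^p/2$. In (4) we may assume $T\le M$. The triangle inequality gives $\mathbb E(T^p;U\ge\beta)\ge c^p$. Since $T^p\le x^{p-1}T+M^p1_{\{M>x\}}$, it follows that $\mathbb E(z(U)T)\ge z(\beta)c^p/(2x^{p-1})$.

Finally, let $Y=R$ on $\{U_0<\alpha\}$ and $Y=R_ie_i$ elsewhere. Its cost is $\bar\kappa^p-\mathbb E(R_i^p;U_0\ge\alpha)<\bar\kappa^p$. Hence, for $\kappa$ close to $\bar\kappa$, we have $G_\kappa(w)\le0$ whenever some $w_i\le0$. The continuous function $G_\kappa$ attains its maximum over the simplex, and this maximum is positive by part 2. □

**Lemma 2.** *Let $f$ be continuous on $[0,\infty)^N$ with a unique maximizer $w^*$ on the simplex. Suppose there are numbers $n_\kappa>0$ such that $G_\kappa(a)/n_\kappa\to f(a)$ as $\kappa\uparrow\bar\kappa$, for every $a\in(0,\infty)^N$. Then the optimal portfolios converge to $w^*$.*

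**Proof.** By Lemma 1, the optimal portfolios $w_\kappa$ eventually lie in the simplex. Let $w^\circ$ be a limit point, let $w$ be a portfolio with positive weights, and let $\delta>0$. Along a subsequence, $G_\kappa(w)\le G_\kappa(w_\kappa)\le G_\kappa(w^\circ+\delta\mathbb 1)$. Thus $f(w)\le f(w^\circ+\delta\mathbb 1)$, and continuity shows that $w^\circ$ maximizes $f$. □

The mechanism is easiest to see for mean–CVaR, where the problem has an explicit solution. For $0<v<\min_i\mathbb ER_i$, define $x_i(v)>0$ and $\kappa(v)$ by
$$
\mathbb E(R_i-x_i(v))_+=v,\qquad \kappa(v)^p=\sum_i\mathbb E\min(R_i,x_i(v))^p. \tag{7}
$$
The $x_i(v)$ are the strikes at which calls on the different assets have the same expected payoff. As $v\downarrow0$, the strike $x_i(v)$ increases continuously to $\bar r_i=\operatorname{ess\,sup}R_i\le\infty$, and $\kappa(v)^p$ increases continuously to $\mathbb EM^p$.

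**Proposition 1.** *Let $z=z_0>0$ on $[0,\beta)$, and suppose that*
$$
\mathbb P\big(R_i\ge x_i(v)\text{ for some }i\big)<\beta. \tag{8}
$$
*Then for $\kappa=\kappa(v)$, problem (2) has the value $1-z_0v$ and the unique solution*
$$
w_i^*=\frac{x_i(v)^{p-1}}{\sum_jx_j(v)^{p-1}}.
$$
*If the $R_i$ have no atoms, then (8) holds for all small $v$.*

**Proof.** Write $x_i=x_i(v)$. The vector $Y^*_i=(R_i-x_i)_+$ is feasible. By (8), there is a $U$ with $\{Y^*\ne0\}\subset\{U<\beta\}$. Hence $G_\kappa(w)\le z_0v$ for every portfolio $w$.

The function $y\mapsto|r-y|^p+px_i^{p-1}y$ is minimized over $y\ge0$ at $(r-x_i)_+$. Summing over $i$ and integrating shows that every feasible $Y$ satisfies
$$
\sum_ix_i^{p-1}\mathbb EY_i\ge v\sum_ix_i^{p-1}.
$$
As $z\ge z_0$, we obtain $G_\kappa(w^*)\ge z_0v$.

For uniqueness, put $C_i(v)=\mathbb E\min(R_i,x_i(v))^p$. The identities
$$
C_i(v)=\int_0^{x_i(v)}px^{p-1}\mathbb P(R_i>x)\,dx,\qquad v=\int_{x_i(v)}^\infty\mathbb P(R_i>x)\,dx
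$$
show that $C_i$ is continuously differentiable with $C_i'=-px_i^{p-1}$. Let $w$ be optimal, and let $(v_1,\dots,v_N)$ be close to $v\mathbb 1$ with $\sum_iC_i(v_i)=\kappa^p$. The vector $Y_i=(R_i-x_i(v_i))_+$ is feasible and is nonzero with probability less than $\beta$. Hence $z_0v=G_\kappa(w)\le z_0\sum_iw_iv_i$, with equality at $v\mathbb 1$. By the Lagrange multiplier rule, $w$ is proportional to $(x_i^{p-1})_i$.

The last assertion follows from $x_i(v)\uparrow\bar r_i$. □

For $p=1$ this solution is exactly $w^u$. For $p>1$ it depends on the upper tails. The next result extends these observations to other spectra and covers empirical measures.

**Proposition 2.** *Let $\kappa\uparrow\bar\kappa$.*

1. *If $p=1$ and $z(\alpha)>0$, the optimal portfolios converge to $w^u$.*
2. *If $p>1$, $z(0)>0$ and $P$ has bounded support, they converge to the portfolio with weights proportional to $\bar r_i^{\,p-1}$.*

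**Proof.** Let $\ell_i=1$ in the first case and $\ell_i=p\bar r_i^{\,p-1}$ in the second. Put $\Delta=\bar\kappa^p-\kappa^p$. By Lemma 2, it suffices to show that
$$
G_\kappa(a)/\Delta\to z(\alpha)\min_i a_i/\ell_i\qquad\text{for all }a\in(0,\infty)^N.
$$

Convexity gives $|R_i-Y_i|^p\ge R_i^p-\ell_iY_i$. Integrating over $\{U\ge\alpha\}$ and summing, we find $\sum_i\ell_i\mathbb E(Y_i;U\ge\alpha)\ge\Delta$ for all feasible $(Y,U)$. This is the lower bound.

For the upper bound, fix $i$ and $r>0$ with $\mathbb P(R_i>r,\,U_0\ge\alpha)>0$. For all small $h>0$, there is an event $B\subset\{U_0\ge\alpha\}$ of probability $h$ on which $R_i-r$ is bounded below by a positive constant. Choose $U$ with $\{U<\alpha\}=\{U_0<\alpha\}$ and $\{\alpha\le U<\alpha+h\}=B$. For small $\Delta$, the vector
$$
Y=R1_{\{U_0<\alpha\}}+\frac{\Delta}{hpr^{p-1}}1_Be_i
$$
is feasible. It gives $G_\kappa(a)\le\Delta a_iz(\alpha+h)/(pr^{p-1})$. Let first $\Delta\downarrow0$, then $h\downarrow0$, and in the second case $r\uparrow\bar r_i$. □

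We now turn to general spectra. For the rest of this section, $p>1$ and $P$ has a positive density on $(0,\infty)^N$. Then $m$ is a continuous decreasing bijection from $(0,1)$ onto $(0,\infty)$.

For $r,b\ge0$ let
$$
\varphi(r,b)=\max_{y\ge0}\{r^p-|r-y|^p-pby\}=p\int_0^r(x^{p-1}-b)_+\,dx. \tag{9}
$$
The maximizer is $y=(r-b^{1/(p-1)})_+$. The function $\varphi$ is nondecreasing in $r$ and nonincreasing in $b$. It satisfies $r^p-pbr\le\varphi(r,b)\le r^p$ and vanishes for $r^{p-1}\le b$.

For $r^{p-1}\ge b$ and $0<\theta<1$,
$$
\varphi(r,b)=r^p-pbr+(p-1)b^q,\qquad \varphi(r,\theta b)\ge\varphi(r,b)+c_\theta br, \tag{10}
$$
where $c_\theta=p(1-\theta)-(p-1)(1-\theta^q)\in(0,p)$. The inequality follows from the identity and $b^q\le br$. Restricting the vector of the variables $y$ in (9) to multiples of $R$ gives
$$
\sum_i\varphi(R_i,a_ib)\ge\varphi\big(M,\,b\langle R,a\rangle/M\big)\qquad(a\ge0). \tag{11}
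$$

The following lemma is a version of the usual duality for Kantorovich balls (Mohajerin Esfahani and Kuhn, 2018; Blanchet and Murthy, 2019; Gao and Kleywegt, 2023).

**Lemma 3.** *Put $\eta=\mathbb EM^p-\kappa^p$ and*
$$
\Phi(a)=\sup_U\mathbb E\sum_i\varphi(R_i,a_iz(U)),\qquad \Psi(\lambda)=\int_0^1\varphi(m(t),\lambda z(t))\,dt.
$$
*For $\kappa>0$ and $a\ge0$,*
$$
G_\kappa(a)=\sup_{\lambda>0}\frac{\eta-\Phi(\lambda a)}{p\lambda},\qquad H_\kappa=\sup_{\lambda>0}\frac{\eta-\Psi(\lambda)}{p\lambda}. \tag{12}
$$
*Moreover, for every $U$, $\lambda>0$ and $\tau\ge0$,*
$$
\mathbb E\varphi(M\vee\tau,\lambda z(U))\le\int_0^1\varphi(m(t)\vee\tau,\lambda z(t))\,dt. \tag{13}
$$

**Proof.** By (9), the left side of (13) equals
$$
p\int_0^\infty\mathbb E\big((x^{p-1}-\lambda z(U))_+;\,M\vee\tau>x\big)\,dx.
$$
Since $z$ is nondecreasing, each expectation is largest for $U=U_0$. This proves (13), with equality for $U_0$.

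The objective and the cost in (3) are linear in the joint law of $(R,Y,U)$, and $Y=R$ is strictly feasible. Lagrange duality therefore holds (Luenberger, 1969, Section 8.6). For the multiplier $1/(p\lambda)$, pointwise minimization in $Y$ gives the first quotient in (12). The multiplier zero gives the value zero, which is the limit of this quotient as $\lambda\to\infty$. The same argument applies to (4), using (13) with $\tau=0$. □

In the scalar problem with parameter $\lambda$, wealth survives precisely when $M$ exceeds a threshold. Define
$$
s=s(\lambda)=\inf\{t\in(0,1):\lambda z(t)\ge m(t)^{p-1}\},\qquad\tau=m(s).
$$
Then $0<s<1$, $s\ge\alpha$, $\mathbb P(M>\tau)=s$, and
$$
\lambda z(t)\le\tau^{p-1}\ \text{ for }t<s,\qquad\lambda z(t)\ge\tau^{p-1}\ \text{ for }t\ge s. \tag{14}
$$
The function $s(\lambda)$ is nonincreasing. It takes any given value $s_0\in(\alpha,1)$ at $\lambda_0=m(s_0)^{p-1}/z(s_0)$. The integrand of $\Psi(\lambda_0)$ is positive on $(\alpha,s_0)$, so
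$$
\Psi(\lambda_0)>\int_0^\alpha m^p=\lim_{\kappa\uparrow\bar\kappa}\eta. \tag{15}
$$

The idea of the main proof is as follows. Among the surviving scenarios, the investor attends mainly to the worst ones, which form a layer of probability about $g(s)/z(s)$. If nature can fill this layer with scenarios in which only asset $i$ has a large return, then the weight of asset $i$ caps the value of the portfolio. If it cannot, an arbitrarily small holding of asset $i$ is enough. Two definitions make this comparison precise.

For $\alpha=0$, the *lower and upper index* of the spectrum are
$$
\underline\nu=\liminf_{t\downarrow0}\frac{\log(g(t)/z(t))}{\log t}-1,\qquad
\overline\nu=\limsup_{t\downarrow0}\frac{\log(g(t)/z(t))}{\log t}-1.
$$
They lie in $[0,\infty]$ because $g(t)\le tz(t)$. For $\alpha>0$, both are set to $\infty$. If they agree, their common value is the *index* $\nu$.

We call $P$ *regular*, with *tail exponents* $\gamma_1,\dots,\gamma_N\in[1,\infty)$, if for every $i$ and $\varepsilon\in(0,1)$, as $x\to\infty$,
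$$
\mathbb P\big(x<M<(1+\varepsilon)x,\ R_j\le\varepsilon M\text{ for all }j\ne i\big)\ge\mathbb P(M>x)^{\gamma_i+o(1)}, \tag{16}
$$
$$
\mathbb E\big((M/x)^p;\ M>\varepsilon x,\ R_i>\varepsilon M\big)\le\mathbb P(M>x)^{\gamma_i+o(1)}. \tag{17}
$$
A small exponent means a heavy upper tail. We denote the event in (16) by $\Gamma_i(x,\varepsilon)$.

**Lemma 4.** *Suppose that $\alpha>0$, or that $P$ is regular and $\gamma_i<1+\underline\nu$. Then for every $a\in(0,\infty)^N$,*
$$
\limsup_{\kappa\uparrow\bar\kappa}G_\kappa(a)/H_\kappa\le a_i.
$$

**Proof.** Normalize $a_i=1$ and put $C=\sum_ja_j$. Fix $\theta\in(0,1)$ and choose $\varepsilon\in(0,1)$ with
$$
\theta(1+C\varepsilon)\le1,\qquad(p-c_\theta)(1+\varepsilon)\le p-c_\theta/2.
$$
We claim that there is an $s_0\in(\alpha,1)$ such that
$$
\Phi(\theta^2\lambda a)\ge\Psi(\lambda)\quad\text{whenever }s(\lambda)\le s_0. \tag{18}
$$

We first choose the width $h\in[0,s)$ of the layer. For $s$ close to $\alpha$, we need
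$$
h\le\mathbb P(\Gamma_i(\tau,\varepsilon)),\qquad \zeta:=\sup_{t<s-h}z(t)\ \text{ is zero or }o(g(s)). \tag{19}
$$
If $\alpha>0$, take $h=s-\alpha$. Then $\zeta=0$ and $h\to0$, while the probability tends to $\mathbb P(\Gamma_i(m(\alpha),\varepsilon))>0$.

If $\alpha=0$, choose $\gamma_i-1<\nu_1<\nu_2<\underline\nu$ and take $h=s^{1+\nu_1}$. The first requirement follows from (16). For small $s$, we have $(\log g)'=z/g\ge s^{-1-\nu_2}$ almost everywhere on $(0,s)$. Consequently
$$
\frac h2\,\zeta\le g(s-h/2)\le g(s)\exp\big(-s^{\nu_1-\nu_2}/2\big),
$$
which gives the second requirement.

By (19), there is a $U$ with
$$
\{U<s\}=\{M>\tau\},\qquad B:=\{s-h\le U<s\}\subset\Gamma_i(\tau,\varepsilon).
$$
Write $b=\lambda z(U)$ and $F=\sum_j\varphi(R_j,\theta^2a_jb)\ge0$. On $\{U<s-h\}$ we have $F\ge M^p-pC\lambda\zeta M$. On $B$ we have $\langle R,a\rangle/M\le1+C\varepsilon$, $b\le M^{p-1}$ and $M<(1+\varepsilon)\tau$. There, (11) and (10) give
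$$
F\ge\varphi(M,\theta b)\ge M^p-(p-c_\theta/2)b\tau+(p-1)b^q.
$$
On the other hand, (10) and (14) imply
$$
\Psi(\lambda)\le\mathbb E(M^p;M>\tau)+\mathbb E\big((p-1)b^q-pb\tau;\,B\big).
$$
Since $\mathbb E(b;B)\ge\lambda(g(s)-\zeta)$, subtraction yields
$$
\Phi(\theta^2\lambda a)-\Psi(\lambda)\ge\lambda\Big(\frac{c_\theta}2\,\tau\,(g(s)-\zeta)-pC\zeta\,\mathbb EM\Big).
$$
The threshold $\tau$ increases as $s$ decreases. By (19), the right side is therefore nonnegative for $s$ close to $\alpha$, and (18) follows.

Let $\lambda_0=m(s_0)^{p-1}/z(s_0)$, and consider the quotient $(\eta-\Phi(\theta^2\lambda a))/(p\theta^2\lambda)$. For $\lambda\ge\lambda_0$, it is at most $\theta^{-2}H_\kappa$ by (18) and (12). For $\lambda<\lambda_0$, monotonicity and (18) give $\Phi(\theta^2\lambda a)\ge\Psi(\lambda_0)$. By (15), all these quotients are negative once $\kappa$ is close to $\bar\kappa$. Hence $G_\kappa(a)\le\theta^{-2}H_\kappa$ for such $\kappa$. Let $\theta\uparrow1$. □

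**Lemma 5.** *Let $P$ be regular, let $J$ be a nonempty proper subset of the assets, and put $\gamma=\min_{j\notin J}\gamma_j$. If $\gamma>1+\overline\nu$, then for every $a\in(0,\infty)^N$,*
$$
\liminf_{\kappa\uparrow\bar\kappa}G_\kappa(a)/H_\kappa\ge\min_{i\in J}a_i.
$$
*If only $\gamma>1+\underline\nu$, the same holds with $\limsup$ in place of $\liminf$.*

**Proof.** Either hypothesis implies $\alpha=0$. By homogeneity and monotonicity, we may assume that $a_i=1$ on $J$ and $a_j=\delta\in(0,1)$ off $J$. Put $\rho=\delta^{1/(p-1)}$. Fix $\theta\in(0,1)$ and choose $\varepsilon>0$ with
$$
(1-\theta)(1/N-\varepsilon/\rho)\ge N\varepsilon. \tag{20}
$$
In particular, $\varepsilon<\rho/N$.

For any $U$, write $b=\lambda z(U)$ and $F=\sum_i\varphi(R_i,a_ib/\theta)\le M^p$. With $d=(b/\theta)^{1/(p-1)}$, the maximizers in (9) are $y_i=(R_i-d)_+$ on $J$ and $y_j=(R_j-\rho d)_+$ off $J$. By the triangle inequality,
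$$
F\le M^p-\big|M-\|y\|_p\big|^p-p\,(b/\theta)\langle y,a\rangle. \tag{21}
$$
We always have $\langle y,a\rangle\ge\delta\|y\|_p$. Hence $F\le\varphi(M,\delta b)=\rho^p\varphi(M/\rho,b)$. In particular, $F\le\varphi(\tau,b)$ on $\{M\le\rho\tau\}$.

Let $D$ be the event that $R_j>\varepsilon M$ for some $j\notin J$. We claim that $\langle y,a\rangle\ge\theta\|y\|_1$ outside $D$. This is clear if $y$ vanishes off $J$. Otherwise $d\le\varepsilon M/\rho$. The largest coordinate of $R$ is at least $M/N$, so its index lies in $J$. Thus
$$
\sum_{i\in J}y_i\ge(1/N-\varepsilon/\rho)M,\qquad\sum_{j\notin J}y_j\le N\varepsilon M,
$$
and the claim follows from (20). By (21), $F\le\varphi(M,b)$ outside $D$.

Combining these bounds,
$$
F\le\varphi(M\vee\tau,b)+M^p1_{D\cap\{M>\rho\tau\}}.
$$
By (14), the right side of (13) equals $\Psi(\lambda)$ for the present $\tau$. Together with (17), this gives
$$
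\Phi(\lambda a/\theta)\le\Psi(\lambda)+\tau^ps^{\gamma+o(1)}\qquad(\lambda\to\infty). \tag{22}
$$
On the other hand, (10) and (14) show that
$$
\Psi(\theta\lambda)-\Psi(\lambda)\ge c_\theta\lambda\tau g(s)\ge c_\theta\tau^p\,g(s)/z(s). \tag{23}
$$

Choose $\nu_1<\gamma-1$ larger than $\overline\nu$ under the first hypothesis, and larger than $\underline\nu$ under the second. Call $\lambda$ *admissible* if $g(s)/z(s)\ge s^{1+\nu_1}$. For large admissible $\lambda$, (22) and (23) give $\Phi(\lambda a/\theta)\le\Psi(\theta\lambda)$. Hence, by (12), for every $\kappa>0$,
$$
G_\kappa(a)\ge\theta^2\,\frac{\eta-\Psi(\theta\lambda)}{p\theta\lambda}. \tag{24}
$$

Under the first hypothesis, all large $\lambda$ are admissible. Recall that $H_\kappa>0$, that $\Psi$ is positive and nonincreasing, and that $\eta\to0$. So only large multipliers contribute to the supremum for $H_\kappa$ in (12), and $G_\kappa(a)\ge\theta^2H_\kappa$ for all $\kappa$ close to $\bar\kappa$.

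Under the second hypothesis, there are arbitrarily large admissible $\lambda$, because $s(\lambda)$ takes every value in $(0,1)$. For these, put
$$
T=\big(M-(\theta\lambda z(U_0))^{1/(p-1)}\big)_+,\qquad\kappa_\lambda^p=\mathbb E|M-T|^p.
$$
Then $0<\kappa_\lambda<\bar\kappa$, and $\kappa_\lambda\to\bar\kappa$ by monotone convergence. At $\kappa=\kappa_\lambda$, the quotient in (24) equals $\mathbb E(z(U_0)T)$, which is at least $H_\kappa$.

In both cases, letting $\theta\uparrow1$ completes the proof. □

The indices and exponents are easy to compute in standard models.

**Example 1 (Spectra).** CVaR has $\nu=\infty$. If $z(0)>0$, then $g(t)/z(t)\sim t$ and $\nu=0$. This covers mean–CVaR and the exponential spectra. The power spectra $z(t)=nt^{n-1}$, $n\ge1$, also have $\nu=0$. Every $\nu\in(0,\infty)$ occurs as well. For
$$
g(t)=\exp\big((1+1/\nu)(1-t^{-\nu})\big), \tag{25}
$$
the function $z=(1+\nu)t^{-1-\nu}g$ is bounded and nondecreasing, and its index is $\nu$.

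**Example 2 (Priors).** Let the log-returns be jointly normal, with any mean and a positive definite covariance matrix $\Sigma$. We call such a prior *lognormal* and write $\sigma_i^2=\Sigma_{ii}$. By Lemma 6 in the Appendix, it is regular, and
$$
\gamma_i\ge\sigma_{\max}^2/\sigma_i^2.
$$
Equality holds if $\Sigma_{ij}\le\sigma_i^2$ for all $j$. This is the case for independent assets, and always for a most volatile asset. Independent Pareto returns with tail indices $n_i>p$ are also regular, with $\gamma_i=n_i/\min_jn_j$.

We can now state the main result.

**Proposition 3.** *Let $1<p<\infty$, let $P$ be regular, and let $\kappa\uparrow\bar\kappa$ in problem (2).*

1. *Suppose that $K=\{i:\gamma_i<1+\underline\nu\}$ is nonempty and that $\gamma_j>1+\overline\nu$ for all $j\notin K$. Then the optimal portfolios converge to $|K|^{-1}\sum_{i\in K}e_i$.*
2. *Suppose that, for some $i$, $\gamma_j>1+\overline\nu$ for all $j\ne i$. Then the optimal portfolios converge to $e_i$.*
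3. *Suppose that, for some $i$, $\gamma_j>1+\underline\nu$ for all $j\ne i$. Then they converge to $e_i$ along some sequence of radii tending to $\bar\kappa$.*

*If $\alpha>0$, the optimal portfolios converge to $w^u$ for every prior with a positive density on $(0,\infty)^N$, whether regular or not.*

**Proof.** In part 1, we have
$$
G_\kappa(a)/H_\kappa\to\min_{i\in K}a_i\qquad\text{for all }a\in(0,\infty)^N.
$$
The upper bound is Lemma 4. The lower bound is Lemma 5 with $J=K$, or (6) if $K$ contains all assets. The limit has the uniform portfolio on $K$ as its unique maximizer on the simplex, so Lemma 2 applies. The final assertion follows in the same way from Lemma 4 and (6).

For parts 2 and 3, let $0<\delta<1/2$ and $a=(1-\delta)e_i+\delta w^u$. Lemma 5 with $J=\{i\}$ gives $G_\kappa(a)\ge(1-2\delta)H_\kappa$. This holds for all $\kappa$ close to $\bar\kappa$ in part 2, and for some $\kappa$ arbitrarily close to $\bar\kappa$ in part 3. If $w$ is optimal at such a radius, then concavity and (6) yield
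$$
(1-2\delta)H_\kappa\le G_\kappa\Big(\frac{w+a}2\Big)\le\Big\|\frac{w+a}2\Big\|_qH_\kappa.
$$
Since $q>1$, the only point $w$ of the simplex with $\|(w+e_i)/2\|_q\ge1$ is $e_i$. By compactness, the optimal $w$ at these radii are therefore uniformly close to $e_i$ when $\delta$ is small. Letting $\delta\downarrow0$ proves both statements. □

**Corollary 1.** *Let $1<p<\infty$, let $\mathcal R$ be as in (1), and let $\kappa\uparrow\bar\kappa$.*

1. *The optimal portfolios converge to $w^u$ for every lognormal prior if and only if $\underline\nu=\infty$.*
2. *If $\overline\nu=0$, and in particular if $z(0)>0$, then for every lognormal prior with a unique largest $\sigma_i$ they converge to the corresponding $e_i$.*

**Proof.** If $\underline\nu=\infty$, apply Proposition 3(1). If $\underline\nu<\infty$, take independent assets with $\sigma_1^2>(1+\underline\nu)\sigma_j^2$ for all $j\ne1$ and apply Proposition 3(3). The second statement follows from Proposition 3(2) and Example 2. □

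## 4. Numerical illustration

The numbers in this section come from the formulas above. No market data are used.

### 4.1. Mean–CVaR

Let $p=2$ and $\mathcal R=z_0\mathbb E+(1-z_0)\mathrm{CVaR}_{0.95}$ with any $z_0\in(0,1]$. Consider two independent assets with
$$
\mathbb P(R_1>x)=(1+x/2)^{-3},\qquad\mathbb P(R_2>x)=e^{-x}.
$$
Both have mean one. The expected call payoffs satisfy $(1+x/2)^{-2}\ge e^{-x}$, so the first asset is a mean-preserving spread of the second. We have $\bar\kappa^2=6$, and (7) gives
$$
x_1=2(v^{-1/2}-1),\qquad x_2=-\log v,\qquad\kappa^2=4(1-\sqrt v)^2+2(1-v+v\log v).
$$
Condition (8) reads $(1-v^{3/2})(1-v)>0.05$ and holds for all $v\le0.81$. Table 1 lists the solution from Proposition 1.

**Table 1.** Optimal weight of the riskier asset and normalized Herfindahl–Hirschman index $(2w_1^*-1)^2$.

| $v$ | $\kappa/\bar\kappa$ | $w_1^*$ | Herfindahl–Hirschman |
|---|---|---|---|
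| 0.81 | 0.114 | 0.513 | 0.001 |
| 0.25 | 0.549 | 0.591 | 0.033 |
| 0.04 | 0.839 | 0.713 | 0.182 |
| 0.01 | 0.924 | 0.796 | 0.351 |
| 0.0001 | 0.993 | 0.956 | 0.830 |

With $y=-\frac12\log v$, we have $w_1^*/w_2^*=(e^y-1)/y$. Concentration therefore increases strictly with ambiguity over this whole range, whereas it decreases in the experiments of Pflug et al. (2012). The weights do not depend on $z_0>0$. For $z_0=0$, however, the last assertion of Proposition 3 gives the limit $(1/2,1/2)$.

The size of the effect depends on the dispersion of the returns. For an empirical measure of weekly index returns, all $\bar r_i$ are close to one. For moderate $p$, the limit in Proposition 2(2) is then only a small tilt away from $w^u$.

### 4.2. Intermediate spectra

Take four independent lognormal assets with volatilities of 40%, 30%, 20% and 10%, and arbitrary means. Their tail exponents are $1$, $16/9$, $4$ and $16$. For every $p>1$ and every spectrum of index $\nu$, such as (25), Proposition 3 gives the limits in Table 2.

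**Table 2.** Limiting portfolio as a function of the index.

| Index | Limiting portfolio |
|---|---|
| $0\le\nu<7/9$ | $(1,0,0,0)$ |
| $7/9<\nu<3$ | $(1/2,1/2,0,0)$ |
| $3<\nu<15$ | $(1/3,1/3,1/3,0)$ |
| $15<\nu\le\infty$ | $(1/4,1/4,1/4,1/4)$ |

## 5. Conclusion

We studied high Kantorovich ambiguity when no asset can lose more than its price. The results bear on the case for naive diversification in two ways.

1. For $p>1$, the prior need not be forgotten as ambiguity grows. Under a lognormal prior with a unique most volatile asset, a mean–CVaR investor ends up holding only that asset. The $1/N$ rule is the limit for all lognormal priors exactly when the spectrum has infinite lower index.
2. Equal weighting itself is more durable than full diversification. In the cases covered by Proposition 3(1) and (2), the limit is uniform on the assets that it retains. For $p=1$, both CVaR and mean–CVaR retain all assets.

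We have not determined the limit in the remaining borderline cases $\gamma_i=1+\nu$, or for $p=1$ with $z(\alpha)=0$. Risk functionals that are not spectral, including the Markowitz functional, are also outside our analysis.

## Appendix A. Tail exponents

**Lemma 6.**

1. *Let $\log R\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite, and put*
$$
I_i=\min\{\xi^\top\Sigma^{-1}\xi:\ \xi_i=1,\ \xi_j\le1\text{ for all }j\}.
$$
*Then $P$ is regular with $\gamma_i=\sigma_{\max}^2I_i$. Moreover, $I_i\ge\sigma_i^{-2}$, with equality if $\Sigma_{ij}\le\sigma_i^2$ for all $j$.*

2. *Let the $R_i$ be independent with $\mathbb P(R_i>x)=(1+x/c_i)^{-n_i}$, where $c_i>0$ and $n_i>p$. Then $P$ is regular with $\gamma_i=n_i/\min_jn_j$.*

**Proof.** By the Cauchy–Schwarz inequality, $\xi_i=1$ implies $\xi^\top\Sigma^{-1}\xi\ge\sigma_i^{-2}$, with equality at $\xi=\Sigma e_i/\sigma_i^2$. This proves the assertions on $I_i$ and shows that $\min_iI_i=\sigma_{\max}^{-2}$.

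Write $L=\log R$ and $y=\log x>0$, and let $\xi$ attain $I_i$. Consider the set of values of $L$ for which
$$
L_j-L_i\in y(\xi_j-1)+\log\varepsilon+[-1,0]\quad(j\ne i),\qquad y<\log M<y+\log(1+\varepsilon).
$$
On this set, $\Gamma_i(x,\varepsilon)$ occurs. The quantity $\log M-L_i$ depends only on the differences $L_j-L_i$ and is bounded there, uniformly in $y$. Hence the set has volume $\log(1+\varepsilon)$, and $L=y\xi+O(1)$ on it. Therefore
$$
\mathbb P(\Gamma_i(x,\varepsilon))\ge\exp\big(-(I_i+o(1))y^2/2\big).
$$

Next let $A_i=\{M>\varepsilon x,\ R_i>\varepsilon M\}$. On $A_i$, the vector $L'=L+2|\log\varepsilon|e_i$ satisfies $L_i'\ge y$ and $L'_j\le L'_i$ for all $j$. So $L'^\top\Sigma^{-1}L'\ge I_iy^2$, and the standard normal vector $\Sigma^{-1/2}(L-\mu)$ has length at least $y\sqrt{I_i}-O(1)$. It follows that
$$
\mathbb P(A_i)\le\exp\big(-(I_i+o(1))y^2/2\big).
$$
All moments of $M$ are finite. Hölder's inequality, with the exponent of $\mathbb P(A_i)$ arbitrarily close to one, gives the same bound for $\mathbb E((M/x)^p;A_i)$.

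For $\varepsilon<1/N$, we have
$$
\bigcup_i\Gamma_i(x,\varepsilon)\subset\{M>x\}\subset\bigcup_iA_i. \tag{26}
$$
Thus $\mathbb P(M>x)=\exp(-(\sigma_{\max}^{-2}+o(1))y^2/2)$, and (16) and (17) follow.

In the Pareto case, for large $x$, the event $\Gamma_i(x,\varepsilon)$ contains
$$
\{x<R_i<(1+\varepsilon/2)x,\ R_j\le1\text{ for all }j\ne i\},
$$
whose probability is of order $x^{-n_i}$. On $A_i$ we have $M<R_i/\varepsilon$ and $R_i>\varepsilon^2x$, so $\mathbb E((M/x)^p;A_i)$ and $\mathbb P(A_i)$ are $O(x^{-n_i})$. By (26), $\mathbb P(M>x)$ is of order $x^{-\min_jn_j}$, which proves part 2. □
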